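\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,hyperref}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\EE{\mathbb E}
\def\calA{\mathcal A}
\def\calB{\mathcal B}
\def\calK{\mathcal K}
\def\calT{\mathcal T}
\def\calX{\mathcal X}
\def\eps{\varepsilon}

\title{A characterisation of infinite-time admissibility\\ for retarded diagonal systems with one delay and scalar input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterise infinite-time admissibility of a scalar control operator for the system $\dot z(t)=Az(t)+A_1z(t-\tau)+Bu(t)$ on $l^2$, where $A$ and $A_1$ are diagonal and every component is stable. The operator $A_1$ may be unbounded, in which case the history is measured in the graph norm of $|A_1|^{1/2}$. Suppose first that the eigenvalues of $A$ satisfy $\sup_k\re\lambda_k<1/\tau$. Then admissibility is equivalent to the Weiss resolvent condition. It is also equivalent to a Carleson condition on the eigenvalues and characteristic roots, together with a bound that is redundant for bounded $A_1$. Without the restriction on $\lambda_k$, the criterion also involves the boundedness of an explicit Gram matrix. The resolvent condition is then no longer sufficient in general, and the least monotone weight that restores sufficiency has the order $\log\log\log\frac1{1-\tau\re\lambda_k}$ as $\re\lambda_k\to1/\tau$.
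\end{abstract}

\noindent{\bf 2020 Subject Classification:} 34K30, 34K35, 47D06, 93C23, 30H10

\section{Introduction}

A delay in the state changes the long-time behaviour of a linear system. It can damp an undamped mode or bring a strongly damped one close to resonance. For this reason the undelayed equation does not determine whether inputs of finite energy keep the state bounded for all time, which is the question of infinite-time admissibility. We study this question for
\begin{equation}\label{eq:system}
\dot z(t)=Az(t)+A_1z(t-\tau)+Bu(t),\qquad u\in L^2(0,\infty;\CC),
\end{equation}
on $X=l^2$. Here $\tau>0$, the operators $A$ and $A_1$ are diagonal with eigenvalues $(\lambda_k)$ and $(\gamma_k)$, and $B$ is represented by a sequence $(b_k)$.

When $A_1=0$ and $\re\lambda_k<0$, the answer is due to Ho and Russell \cite{HR} and Weiss \cite{W88}: the measure $\sum_k|b_k|^2\delta_{-\lambda_k}$ has to be a Carleson measure. An equivalent condition is the resolvent estimate proposed by Weiss \cite{W91}. For scalar inputs this estimate characterises admissibility for contraction semigroups on Hilbert spaces \cite{JP}, but not for all bounded semigroups \cite{JZ}. Carleson embeddings were applied to diagonal Volterra equations in \cite{HJPP}.

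For retarded systems, Zawiski and Partington \cite{ZP} obtained a resolvent criterion for finite-time admissibility under a quasi-contractivity assumption. A sufficient condition in infinite time for $A=0$ was given in \cite{PZ}. The closest earlier result is the main theorem of Kapica, Partington and Zawiski \cite{KPZ}. It states that if $A_1$ is bounded and every component of \eqref{eq:system} is stable, then
\begin{equation}\label{eq:KPZ}
\sum_k|b_k|^2J_k<\infty,\qquad J_k:=\frac1{2\pi}\int_\RR\frac{d\omega}{|i\omega-\lambda_k-\gamma_ke^{-i\omega\tau}|^2},
\end{equation}
implies infinite-time admissibility. Condition \eqref{eq:KPZ} says that the forcing operator is Hilbert--Schmidt, and it is not necessary.

We keep the stability assumption, drop the boundedness of $A_1$, and replace \eqref{eq:KPZ} by a necessary and sufficient condition (Theorem~\ref{thm:main}). For unbounded $A_1$ the history norm carries the weights $1+|\gamma_k|$. For bounded $A_1$ our state space is that of \cite{KPZ}. If $A_1$ is bounded and $\sup_k\re\lambda_k<1/\tau$, the criterion is a single Carleson condition.

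As $\re\lambda_k\to1/\tau$, two characteristic roots coalesce on the imaginary axis and the problem becomes an embedding problem for divided differences. We show that the resolvent condition may then fail to be sufficient, and we find the exact order of the weight that repairs it (Theorem~\ref{thm:weight}). The mechanism is the unboundedness of square variation, known from \cite{Taylor,Qian,JW,LL}. Counterexamples to testing conditions for the embeddings $F\mapsto F(z)-F(w)$ of Hardy spaces, built for $H^2$ from radial blocks of pairs, appear in the recent preprint \cite{Diff}, and we claim no priority for that phenomenon. Theorem~\ref{thm:weight} realises it in \eqref{eq:system} and gives matching upper and lower bounds.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} treats a single component, then the whole system, and finally the coalescing roots. Examples are in Section~\ref{sec:examples}, and two technical lemmas are proved in the Appendix.

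\section{Preliminaries}\label{sec:prelim}

Let $\CC_+=\{s:\re s>0\}$. We normalise the Hardy space $H^2=H^2(\CC_+)$ so that the Laplace transform $u\mapsto\hat u$ is unitary from $L^2(0,\infty)$ onto $H^2$. Divided differences are written
\[
F[p,q]=\frac{F(p)-F(q)}{p-q},\qquad F[p,p]=F'(p).
\]
The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute, or depend only on the parameters $\kappa$ and $\eps$ introduced below. Constants denoted by $C$ may depend on the system, but not on $k$ or on the input.

A positive measure $\mu$ on $\CC_+$ is a \emph{Carleson measure} if $\mu(Q(\omega,h))\le Ch$ for all boxes
\[
Q(\omega,h)=\{z:0<\re z\le h,\ |\im z-\omega|\le h\},\qquad \omega\in\RR,\ h>0.
\]
\begin{thm}[Carleson; see {\cite[Chapter II]{Garnett}}]\label{thm:Carleson}
The measure $\mu$ is a Carleson measure if and only if $\int|F|^2\,d\mu\le C\|F\|^2$ for all $F\in H^2$.
\end{thm}

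\subsection{The delayed equation setting}

From now on $\tau=1$. Rescaling time shows that the results for a general delay follow on replacing $(\lambda_k,\gamma_k)$ by $(\tau\lambda_k,\tau\gamma_k)$. Put
\[
\lambda_k=a_k+i\beta_k,\qquad w_k=1+|\gamma_k|,\qquad \Delta_k(s)=s-\lambda_k-\gamma_ke^{-s}.
\]
We omit $k$ when discussing one component. The pair $(\lambda,\gamma)$ is \emph{stable} if $a<1$ and $\Delta$ has no zero with $\re s\ge0$. As in \cite{KPZ}, we assume that all pairs $(\lambda_k,\gamma_k)$ are stable, with no uniformity in $k$. We use the following part of the description of the stability region by Kapica and Zawiski.

\begin{prop}[{\cite[Corollary 9]{KZ}}]\label{prop:KZ}
If $(\lambda,\gamma)$ is stable, then $\re(\gamma e^{-i\beta})<-a$ and $|\gamma|^2<a^2+\omega_a^2$, where $\omega_a\in(0,\pi)$ solves $\omega\cot\omega=a$.
\end{prop}

Since $\omega_a\to0$ as $a\to1$, stable pairs satisfy
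\begin{equation}\label{eq:stable}
|\gamma|\le|a|+\pi,\qquad \gamma e^{-i\beta}\to-1\ \text{ uniformly as }a\to1.
\end{equation}

The extended state space $\calX$ consists of the sequences $(x_k,f_k)\in\CC\times L^2(-1,0)$ with
\[
\|(x,f)\|_\calX^2=\sum_k\big(|x_k|^2+w_k\|f_k\|_{L^2(-1,0)}^2\big)<\infty.
\]
For bounded $A_1$ this is $l^2\times L^2(-1,0;l^2)$ with an equivalent norm. A stronger history norm is a standard device for unbounded delay terms; compare \cite{DKS}.

Each component generates the usual delay semigroup on $\CC\times L^2(-1,0)$, see \cite{BP}. By \eqref{eq:stable}, its classical solutions with $u=0$ satisfy
\[
\frac d{dt}\Big(|z(t)|^2+w\int_{t-1}^t|z(r)|^2\,dr\Big)\le(2a+|\gamma|+w)|z(t)|^2\le12|z(t)|^2.
\]
The direct sum of these semigroups is therefore a $C_0$-semigroup $(\calT(t))_{t\ge0}$ on $\calX$. We denote its generator by $\calA$ and put $\calB=\binom B0$.

\subsection{The admissibility problem}

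The operator $\calB$ is \emph{infinite-time admissible} if the solution of \eqref{eq:system} with zero initial data, computed componentwise, satisfies $\|(z(t),z(t+\cdot))\|_\calX\le C\|u\|_{L^2}$ for all $t\ge0$ and all $u$.

Let $g_k$ be the fundamental solution of the $k$-th component. It decays exponentially and $\hat g_k=1/\Delta_k$. Define
\[
y_k(\theta)=\int_0^\infty g_k(t)u(t+\theta)\,dt,\qquad\theta\ge0.
\]
We have $z_k=b_k\,g_k*u$. Reversing the input on $[0,t]$ shows that admissibility is equivalent to
\begin{equation}\label{eq:adm}
\sum_k|b_k|^2\Big(|y_k(0)|^2+w_k\|y_k\|_{L^2(0,1)}^2\Big)\le C\|u\|_{L^2}^2\qquad\forall u\in L^2(0,\infty).
\end{equation}
The left side is $\|\Phi_\infty u\|_\calX^2$, where $\Phi_\infty u=\int_0^\infty\calT(t)\calB u(t)\,dt$ is the forcing operator. Each summand is continuous in $u$, so it suffices to check \eqref{eq:adm} for $u\in C_c^\infty(0,\infty)$.

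For $u(t)=e^{-st}$ we get $y_k(\theta)=e^{-s\theta}/\Delta_k(s)$. Hence admissibility implies
\begin{equation}\tag{R}\label{R}
\sup_{s\in\CC_+}\ \sum_k|b_k|^2\,\frac{\re s+w_k\min\{1,\re s\}}{|\Delta_k(s)|^2}<\infty.
\end{equation}
The components of $(s-\calA)^{-1}\calB$ are $b_k\Delta_k(s)^{-1}(1,e^{s\,\cdot})$, so \eqref{R} is the Weiss condition
\[
\sup_{s\in\CC_+}\re s\,\|(s-\calA)^{-1}\calB\|^2<\infty.
\]
In particular it implies that $\calB$ maps into the extrapolation space $\calX_{-1}$, and we need not assume this.

\section{Admissibility of retarded diagonal systems}\label{sec:main}

\subsection{Analysis of a single component}

For a pair $(\lambda,\gamma)$ let $Z$ be the family of zeros of $\Delta$ in $\re s\ge-1$, repeated according to multiplicity. Put
\[
\rho(s)=1+|s-\lambda|,\qquad S_n=\{s:-2\le\re s\le0,\ n\le\im s<n+1\}\quad(n\in\ZZ).
\]
We often use $\rho(s')\le(1+|s-s'|)\rho(s)$. For a stable pair, \eqref{eq:stable} gives
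\begin{equation}\label{eq:upper}
w\lesssim1+|a|\lesssim\rho(s),\qquad|\Delta(s)|+|\Delta'(s)|+|\Delta''(s)|\lesssim\rho(s)\qquad(\re s\ge-4).
\end{equation}
Lower bounds that are uniform in $\lambda$ and $\gamma$ come from the identity
\begin{equation}\label{eq:identity}
\Delta(s)+\Delta'(s)=1+s-\lambda.
\end{equation}

\begin{lem}\label{lem:size}
Let $(\lambda,\gamma)$ be stable and let $\kappa>0$.
\begin{itemize}
\item[(i)] For $\re s\ge-2$ we have $|\Delta(s)|\lesssim\rho(s)\min\{1,\dist(s,\Delta^{-1}(0))\}$. If also $|1+s-\lambda|\ge\kappa$, the two sides are comparable.
\item[(ii)] The number of zeros of $\Delta$ in $S_n$ is bounded by an absolute constant, and each such zero $\zeta$ satisfies $\rho(\zeta)\asymp w$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The upper bound follows from \eqref{eq:upper}, by integrating $\Delta'$ from the nearest zero if that zero is within distance $1$.

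Let $|1+s-\lambda|\ge\kappa$. Then $\rho(s)\le(1+2/\kappa)|1+s-\lambda|$, so \eqref{eq:identity} gives $|\Delta(s)|+|\Delta'(s)|\ge2c_0\rho(s)$ for some $c_0=c_0(\kappa)>0$. Choose an absolute constant $M$ with $|\Delta''|\le M\rho(s)$ on the unit disc centred at $s$, and set
\[
r=\frac{2|\Delta(s)|}{c_0\rho(s)}.
\]
If $r=0$ or $r\ge\min\{1,c_0/M\}$, there is nothing to prove. Otherwise $|\Delta'(s)|\ge c_0\rho(s)$, and for $|\zeta-s|=r$,
\[
|\Delta(\zeta)-\Delta'(s)(\zeta-s)|\le\tfrac12c_0\rho(s)r+\tfrac12M\rho(s)r^2<|\Delta'(s)|r.
\]
By Rouch\'e's theorem there is a zero within distance $r$ of $s$. This is the lower bound.

(ii) By (i) with $\kappa=1$ we have $|\Delta(1+in)|\gtrsim\rho(1+in)$. By \eqref{eq:upper}, $|\Delta|\lesssim\rho(1+in)$ on the disc with centre $1+in$ and radius $5$. Jensen's formula bounds the number of zeros in the concentric disc of radius $4$, which contains $S_n$. Finally, $|\zeta-\lambda|=|\gamma|e^{-\re\zeta}$ at a zero $\zeta$.
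\end{proof}

By \eqref{eq:identity}, the only possible multiple zero is $\lambda-1$, and it is near the imaginary axis only if $a$ is near $1$. The next lemma describes this situation. It does not assume stability.

\begin{lem}\label{lem:corner}
There is $\eps_1>0$ with the following property. If $|a-1|+|\gamma e^{-i\beta}+1|\le\eps_1$, then $Z$ consists of exactly two zeros $-p,-q$, both within distance $1/8$ of $i\beta$, and
\[
G(s):=\frac{(s+p)(s+q)}{\Delta(s)}\quad\text{satisfies}\quad|G(s)|\asymp\rho(s)\qquad(\re s\ge-1).
\]
\end{lem}

\begin{proof}
After translating $s$ by $i\beta$ we may assume that $\beta=0$. As $\eps_1\to0$, the function $\Delta$ converges locally uniformly to
\[
\Delta_*(s)=s-1+e^{-s}=s^2\int_0^1(1-t)e^{-st}\,dt.
\]
The last integral does not vanish when $s=x+i\omega$ with $x\ge-1$. This is clear for $\omega=0$. For $\omega\ne0$, the function $\varphi(t)=(1-t)e^{-xt}$ decreases strictly to $0$ on $[0,1]$, and so
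\[
\omega\int_0^1\varphi(t)\sin\omega t\,dt=-\int_0^1\varphi'(t)(1-\cos\omega t)\,dt>0.
\]
For small $\eps_1$ we have $|\Delta(s)|\asymp|s|$ when $|s|\ge20$ and $\re s\ge-1$. On the remaining compact set, Hurwitz's theorem gives exactly two zeros, both tending to $0$. On that set $1/G\to\Delta_*(s)/s^2$ uniformly (near $0$ by the maximum principle), and the limit has no zeros there.
\end{proof}

We also need to recover the pair from its two zeros. Let $|p-q|\le1$, $c=(p+q)/2$ and $d=(p-q)/2$. Solving two linear equations shows that $-p,-q$ are zeros of $\Delta$ (a double zero if $p=q$) if and only if
\begin{equation}\label{eq:inverse}
\lambda=-c+d\coth d,\qquad\gamma=-e^{-c}\frac d{\sinh d},
\end{equation}
with the limiting values when $d=0$.

By \eqref{eq:stable} there is an absolute constant $\eps_0\in(0,1/2)$ such that Lemma~\ref{lem:corner} applies to all stable pairs with $a>1-\eps_0$. Fix any $\eps\in(0,\eps_0]$, and call a stable pair \emph{critical} if $a>1-\eps$.

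For $F\in H^2$ let $F_n=\sup\{|F(-s)|:s\in S_n,\ \re s\le-\eps/4\}$. The mean value inequality on discs of radius $\eps/8$ gives
\begin{equation}\label{eq:Fn}
\sum_nF_n^2\lesssim\|F\|^2.
\end{equation}
Define
\[
E(F)=\frac1w\sum_{\zeta\in Z}|F(-\zeta)|^2+w\sum_{n\in\ZZ}\frac{F_n^2}{\rho(in)^2}.
\]

\begin{prop}\label{prop:component}
Let $(\lambda,\gamma)$ be stable, $u\in C_c^\infty(0,\infty)$ and $F=\hat u$.
\begin{itemize}
\item[(i)] If the pair is not critical, then $w\|y\|_{L^2(0,2)}^2\lesssim E(F)$.
\item[(ii)] If the pair is critical, then
\[
w\|y\|_{L^2(0,2)}^2\lesssim|F[p,q]|^2+E(F),\qquad|F[p,q]|^2\lesssim\|y\|_{L^2(0,1)}^2+E(F).
\]
\item[(iii)] In both cases $|y(0)|^2\lesssim|\hat v(2-\lambda)|^2+w\|y\|_{L^2(0,2)}^2$, where $v(t)=(1-t)e^{2t}u(t)\mathbf 1_{[0,1]}(t)$.
\end{itemize}
\end{prop}

\begin{proof}
1. Every finite complex measure $\nu$ on $\bigcup_nS_n$ satisfies
\begin{equation}\label{eq:Bessel}
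\int_0^2\Big|\int e^{-s\theta}\,d\nu(s)\Big|^2d\theta\lesssim\sum_n|\nu|(S_n)^2.
\end{equation}
Indeed, for $\varphi\in L^2(0,2)$ the mean value inequality and Plancherel's theorem give
\[
\sum_n\sup_{S_n}|\hat\varphi|^2\lesssim\int_{-3}^1\int_\RR|\hat\varphi(x+i\omega)|^2\,d\omega\,dx\lesssim\|\varphi\|^2.
\]
Now \eqref{eq:Bessel} follows by duality and the Cauchy--Schwarz inequality.

By Parseval's formula,
\begin{equation}\label{eq:Parseval}
y(\theta)=\frac1{2\pi i}\int_{i\RR}\frac{e^{-s\theta}F(-s)}{\Delta(s)}\,ds.
\end{equation}
The function $F$ is entire and decays rapidly in vertical strips, while $|\Delta(s)|/|s|\to1$ at infinity in such strips. We may therefore shift the line of integration.

2. Suppose $a\le1-\eps$. Then $|1+s-\lambda|\ge\eps/2$ for $\re s\ge-\eps/2$. By \eqref{eq:identity}, the zeros in this half-plane are simple and satisfy $|\Delta'(\zeta)|\gtrsim\rho(\zeta)\gtrsim w$. For almost every $x\in(\eps/4,\eps/2)$,
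\[
y(\theta)=\sum_{\zeta\in Z,\ \re\zeta>-x}\frac{e^{-\zeta\theta}F(-\zeta)}{\Delta'(\zeta)}+\frac1{2\pi i}\int_{\re s=-x}\frac{e^{-s\theta}F(-s)}{\Delta(s)}\,ds.
\]
A particular line may pass close to a zero, so we average over $x$. Since $|s-\zeta|^{-1}$ is locally integrable with respect to area, both parts of Lemma~\ref{lem:size} together give
\[
\iint_{S_n\cap\{\re s\ge-\eps/2\}}\frac{d\,\mathrm{area}(s)}{|\Delta(s)|}\lesssim\frac1{\rho(in)}.
\]
The average therefore has the form $y(\theta)=\int e^{-s\theta}\,d\nu(s)$, where
\[
|\nu|(S_n)\lesssim\frac1w\sum_{\zeta\in Z\cap S_n}|F(-\zeta)|+\frac{F_n}{\rho(in)}.
\]
The sum has boundedly many terms, so \eqref{eq:Bessel} proves (i).

3. Suppose the pair is critical, so that $w\asymp1$. Shift \eqref{eq:Parseval} to the line $\re s=-1$, on which $|\Delta|\asymp\rho$ by Lemma~\ref{lem:corner}. By \eqref{eq:Bessel}, the integral over this line has squared $L^2(0,2)$ norm $\lesssim E(F)$.

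Put $G_\theta(s)=e^{-s\theta}G(s)$. The sum of the residues is the divided difference of $G_\theta(s)F(-s)$ at $-p,-q$, which equals
\[
-G_\theta(-p)\,F[p,q]+G_\theta[-p,-q]\,F(q).
\]
For $\theta\in[0,2]$ we have $|G_\theta|\asymp1$ on the disc $|s-i\beta|\le1/2$. Hence $|G_\theta(-p)|\asymp1$, and $|G_\theta[-p,-q]|\lesssim1$ by Cauchy's estimate. As $|F(q)|^2\lesssim E(F)$, both inequalities in (ii) follow.

4. By \eqref{eq:Parseval}, $-y'(t)=\lambda y(t)+\gamma y(t+1)+u(t)$. Integrating the derivative of $(1-t)e^{\lambda t}y(t)$ over $[0,1]$ gives
\[
y(0)=\hat v(2-\lambda)+\int_0^1e^{\lambda t}\big(y(t)+(1-t)\gamma y(t+1)\big)\,dt.
\]
Since $\int_0^1e^{2at}\,dt\lesssim(1+|a|)^{-1}\lesssim w^{-1}$, the Cauchy--Schwarz inequality proves (iii).
\end{proof}

\subsection{Analysis of the whole retarded system}

We restore the index $k$ and write $\calK=\{k:a_k>1-\eps\}$. For $k\in\calK$, the family $Z_k$ consists of $-p_k$ and $-q_k$, where $p_k,q_k\in\CC_+$. Consider the following conditions.
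\begin{itemize}
\item[(C1)] The measure
\[
\mu=\sum_k|b_k|^2\Big(\delta_{2-\lambda_k}+\frac1{1+|\gamma_k|}\sum_{\zeta\in Z_k}\delta_{-\zeta}\Big)
\]
is a Carleson measure.
\item[(C2)] $\displaystyle\sup_{\omega\in\RR}\sum_k\frac{|b_k|^2|\gamma_k|}{1+|i\omega-\lambda_k|^2}<\infty$.
\item[(C3)] The matrix
\[
\left(\frac{b_k\bar b_l\,(p_k+q_k+\bar p_l+\bar q_l)}{(p_k+\bar p_l)(p_k+\bar q_l)(q_k+\bar p_l)(q_k+\bar q_l)}\right)_{k,l\in\calK}
\]
defines a bounded operator on $l^2(\calK)$.
\end{itemize}

\begin{thm}\label{thm:main}
Let all pairs $(\lambda_k,\gamma_k)$ be stable, with $(\gamma_k)$ not necessarily bounded, and let $0<\eps\le\eps_0$.
\begin{itemize}
\item[(i)] The operator $\calB$ is infinite-time admissible on $\calX$ if and only if {\rm(C1)}, {\rm(C2)} and {\rm(C3)} hold.
\item[(ii)] If $\sup_k\re\lambda_k<1$, then
\[
\calB\text{ is infinite-time admissible}\iff\eqref{R}\iff\text{{\rm(C1)} and {\rm(C2)}}.
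\]
\item[(iii)] If $A_1$ is bounded, then {\rm(C1)} implies {\rm(C2)}.
\end{itemize}
\end{thm}

\begin{proof}
1. We show that \eqref{R} implies (C1) and (C2). Condition (C2) follows from \eqref{R} at $s=1+i\omega$ and \eqref{eq:upper}. For (C1), take a box $Q=Q(\omega,h)$ and put $s=h-i\omega$.

If $2-\lambda_k\in Q$, then $h>1$ and $|\Delta_k(s)|\lesssim\rho_k(s)\lesssim h$. The $k$-th term of \eqref{R} is then $\gtrsim|b_k|^2/h$, which bounds the first part of $\mu$.

If $h\le1$ and $-\zeta\in Q$ for some $\zeta\in Z_k$, then $|s-\zeta|\le3h$. By Lemma~\ref{lem:size}, $|\Delta_k(s)|\lesssim w_kh$ and there are boundedly many such $\zeta$. The $k$-th term of \eqref{R} is $\gtrsim|b_k|^2/(w_kh)$, which bounds the second part of $\mu$ for $h\le1$. That part is carried by the strip $0<\re z\le1$. For $h>1$, the intersection of $Q$ with this strip is covered by $O(h)$ boxes of size $1$.

2. Assume (C1). Theorem~\ref{thm:Carleson} applied to $F(z)=(z+1+i\omega)^{-1}$ gives
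\[
\sup_{\omega\in\RR}\sum_k\frac{|b_k|^2}{\rho_k(i\omega)^2}<\infty.
\]
This proves (iii). If (C2) also holds, then $\sup_n\sum_k|b_k|^2w_k\rho_k(in)^{-2}<\infty$. Together with \eqref{eq:Fn} and Theorem~\ref{thm:Carleson}, this yields
\begin{equation}\label{eq:sumE}
\sum_k|b_k|^2E_k(F)\le C\|F\|^2\qquad\forall F\in H^2.
\end{equation}

3. We have $\hat u[p_k,q_k]=\int_0^\infty\psi_k(t)u(t)\,dt$, where $\psi_k(t)$ is the divided difference of $z\mapsto e^{-zt}$ at $p_k,q_k$. Taking divided differences of $1/(z+z')$ in both variables shows that the matrix in (C3) is the Gram matrix of $(b_k\psi_k)_{k\in\calK}$. Hence (C3) is equivalent to
\begin{equation}\label{eq:twopoint}
\sum_{k\in\calK}|b_k|^2|F[p_k,q_k]|^2\le C\|F\|^2\qquad\forall F\in H^2.
\end{equation}

4. Suppose $\calB$ is admissible. Then \eqref{R} holds, and so do (C1), (C2) and \eqref{eq:sumE}. The second inequality of Proposition~\ref{prop:component}(ii) gives \eqref{eq:twopoint} on a dense subspace, and therefore on $H^2$.

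Conversely, assume (C1)--(C3). Parts (i) and (ii) of Proposition~\ref{prop:component}, with \eqref{eq:sumE} and \eqref{eq:twopoint}, give
\[
\sum_k|b_k|^2w_k\|y_k\|_{L^2(0,2)}^2\le C\|u\|^2.
\]
The function $v$ in Proposition~\ref{prop:component}(iii) does not depend on $k$, and $\|v\|\le e^2\|u\|$. Applying (C1) to $\hat v$ we get $\sum_k|b_k|^2|y_k(0)|^2\le C\|u\|^2$. Thus \eqref{eq:adm} holds, and (i) is proved.

If $\sup_ka_k<1$, choose $\eps$ so small that $\calK$ is empty. Then (ii) follows from (i) and step 1.
\end{proof}

\begin{cor}\label{cor:bounded}
If all pairs are stable and $(\calT(t))_{t\ge0}$ is bounded, then $\sup_k\re\lambda_k<1$. Consequently \eqref{R} characterises infinite-time admissibility.
\end{cor}

\begin{proof}
If $\|\calT(t)\|\le M$, then $|g_k|\le M$, so $|\Delta_k(x+i\beta_k)|\ge x/M$ for $x>0$. If $a_k\to1$ along a subsequence, \eqref{eq:stable} gives $x-1+e^{-x}\ge x/M$. This fails for small $x$.
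\end{proof}

\begin{rem}
Summing the left side of \eqref{eq:adm} over an orthonormal basis gives $\|\Phi_\infty\|_{\rm HS}^2=\sum_k|b_k|^2(1+w_k)J_k$. Thus, for bounded $A_1$, condition \eqref{eq:KPZ} selects exactly those admissible systems whose forcing operator is Hilbert--Schmidt.
\end{rem}

\subsection{The resolvent condition for critical components}

Condition (C3) is exact, but it is not a box condition. The next theorem shows that it cannot be dropped, and determines how much \eqref{R} must be strengthened to imply it.

\begin{thm}\label{thm:weight}
Let $\phi:(0,\infty)\to[1,\infty)$ be non-increasing, and put
\[
\ell=\liminf_{r\downarrow0}\frac{\phi(r)}{\log\log\log(1/r)}.
\]
Let $({\rm R}_\phi)$ denote condition \eqref{R} with $|b_k|^2$ replaced by $\phi(1-\re\lambda_k)|b_k|^2$.
\begin{itemize}
\item[(i)] If $\ell>0$, then $({\rm R}_\phi)$ implies infinite-time admissibility for every system with stable components.
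\item[(ii)] If $\ell=0$, there is a system with stable components and bounded $A$, $A_1$, $B$ that satisfies $({\rm R}_\phi)$ and for which $\calB$ is not infinite-time admissible.
\end{itemize}
\end{thm}

The proof compares $F\in H^2$ with the dyadic martingale of its boundary values, a method familiar from variational inequalities \cite{JW,JSW}. Let $I$ range over the intervals $[j2^{-n},(j+1)2^{-n})$, $j\in\ZZ$, $n\ge0$, and let $f_I$ be the mean of $f(\omega)=F(i\omega)$ over $I$. Put
\begin{gather*}
U_I=\{|I|/2<\re z\le|I|,\ \im z\in I\},\qquad\widetilde U_I=\{|I|/8\le\re z\le|I|,\ \dist(\im z,I)\le|I|\},\\
\alpha_I=|I|\sup_{\widetilde U_I}|F'|,\qquad e_I=\alpha_I+\sup_{U_I}|F-f_I|,\qquad L(x)=\log\log(x+e^e).
\end{gather*}
The following two lemmas are proved in the Appendix.

\begin{lem}\label{lem:square}
For $F\in H^2$ we have $\sum_I|I|e_I^2\lesssim\|F\|^2$.
\end{lem}

\begin{lem}\label{lem:variation}
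Let $(M_n)_{n\ge0}$ be a complex square-integrable martingale, and let
\[
V_N=\max_{0\le n_0<\dots<n_r\le N}\ \sum_{j=1}^r\frac{|M_{n_j}-M_{n_{j-1}}|^2}{L(n_{j-1})},\qquad V_0=0.
\]
Then $\EE V_N\lesssim\EE|M_N-M_0|^2$.
\end{lem}

For the lower bound we use a theorem of Lewko and Lewko \cite[Theorem 1]{LL}, which refines one of Qian \cite{Qian}. For independent symmetric signs $r_1,r_2,\dots$ it states that, almost surely,
\begin{equation}\label{eq:LL}
\max_{0=n_0<\dots<n_r=N}\ \sum_{j=1}^r\Big|\sum_{n_{j-1}<n\le n_j}r_n\Big|^2\sim2N\log\log N.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:weight}(i)]
Take $\eps=\eps_0$. Since $\phi\ge1$, condition $({\rm R}_\phi)$ implies \eqref{R}, and hence (C1) and (C2). It remains to prove \eqref{eq:twopoint}. All sums over $k$ below are over $\calK$.

1. Put $D_k=|p_k+\bar q_k|\le1/4$. Then $\re p_k$, $\re q_k$ and $|p_k-q_k|$ are at most $D_k$. Let $p_k^*=D_k+i\im p_k$ and $q_k^*=D_k+i\im q_k$. Define dyadic intervals $I_k\subset I_k^*$ and integers $n_k\ge m_k$ by
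\[
p_k\in U_{I_k},\qquad p_k^*\in U_{I_k^*},\qquad|I_k|=2^{-n_k},\qquad|I_k^*|=2^{-m_k}.
\]
We claim that
\[
D_k|F[p_k,q_k]|\lesssim\alpha_{I_k^*}+|F(p_k)-F(p_k^*)|+|F(q_k)-F(q_k^*)|.
\]
If $|p_k-q_k|\le D_k/4$, then $\re p_k,\re q_k\ge3D_k/8$, so the segment $[p_k,q_k]$ lies in $\widetilde U_{I_k^*}$ and the claim follows. Otherwise the left side is at most $4|F(p_k)-F(q_k)|$, and we use $[p_k^*,q_k^*]\subset\widetilde U_{I_k^*}$.

Put $\nu_k=|b_k|^2/D_k^2$. By the symmetry between $p_k$ and $q_k$, it suffices to show that
\begin{equation}\label{eq:goal}
\sum_k\nu_k\big(e_{I_k}^2+e_{I_k^*}^2+|f_{I_k}-f_{I_k^*}|^2\big)\le C\|F\|^2.
\end{equation}

2. By \eqref{eq:inverse}, $1-a_k\lesssim D_k\le2^{-m_k}$. As $\ell>0$ and $\phi\ge1$, it follows that $L(m_k)\le C\phi(1-a_k)$.

Given a dyadic interval $I$, take $s=|I|-i\omega$ with $\omega\in I$. If $I_k\subset I\subset I_k^*$, then $|s+p_k|\le3|I|$ and $|s+q_k|\le7D_k$. Hence $|\Delta_k(s)|\lesssim|I|D_k$ by Lemma~\ref{lem:corner}, and $({\rm R}_\phi)$ gives
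\begin{equation}\label{eq:packing}
\sum_{k:\ I_k\subset I\subset I_k^*}\nu_kL(m_k)\le C|I|.
\end{equation}
Together with Lemma~\ref{lem:square}, this bounds the first two terms in \eqref{eq:goal}.

3. Let $M_n(\omega)=f_I$ for $\omega\in I$, $|I|=2^{-n}$. This is a martingale on each interval $[j,j+1)$. Define $V_n$ as in Lemma~\ref{lem:variation}. On an interval $I$ of length $2^{-n}$, $n\ge1$, the function $V_n-V_{n-1}$ equals a constant $v_I\ge0$.

For $m<n$, appending $m$ and $n$ to an optimal chain for $V_m$ gives $V_n\ge V_m+|M_n-M_m|^2/L(m)$. Therefore
\[
|f_{I_k}-f_{I_k^*}|^2\le L(m_k)\sum_{I_k\subset I\subsetneq I_k^*}v_I.
\]
By \eqref{eq:packing} and Lemma~\ref{lem:variation},
\[
\sum_k\nu_k|f_{I_k}-f_{I_k^*}|^2\le C\sum_{|I|<1}|I|v_I=C\lim_{N\to\infty}\int_\RR V_N\,d\omega\le C\|F\|^2.
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weight}(ii)]
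1. Let $p=2^{-n}+i\omega$ and $q=2^{-m}+i\omega$, where $\omega\in[0,1]$ and $n>m\ge n_*$ are integers. Define $(\lambda,\gamma)$ by \eqref{eq:inverse}. Then $d$ is real, $\beta=-\omega$, and
\[
1-a=\re c+1-d\coth d\ge\re c-\tfrac13d^2\ge\tfrac23\re c\ge2^{-n}.
\]
As $n_*\to\infty$ we have $a\to1$ and $\gamma e^{-i\beta}\to-1$ uniformly. Fix $n_*$ so large that $a>1-\eps_0$ and Lemma~\ref{lem:corner} applies. Then $Z$ consists of $-p$ and $-q$, so the pair is stable and critical for $\eps=\eps_0$. All these pairs lie in a bounded subset of $\CC^2$.

2. For large $N$ we construct a finite block of components. Let $r_n$ be the Rademacher functions on $[0,1)$, extended by zero. Choose $F\in H^2$ whose boundary function satisfies $\re f=\sum_{n_*<n\le N}r_n$. Then $\|F\|^2\le N$.

For each dyadic $J\subset[0,1)$ of length $2^{-N}$, with centre $\omega_J$, choose $n_*=n_0<\dots<n_r=N$ maximising
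\[
\sigma_J=\sum_{j=1}^r\Big|\sum_{n_{j-1}<n\le n_j}r_n(\omega_J)\Big|^2.
\]
By \eqref{eq:LL} and Fatou's lemma, $\sum_J2^{-N}\sigma_J\ge N\log\log N$ for large $N$. The block has one component for each pair $(J,j)$, given by step 1 with
\[
p=2^{-n_j}+i\omega_J,\qquad q=2^{-n_{j-1}}+i\omega_J,\qquad|b|^2=2^{-N}|p-q|^2.
\]
If $p\in U_I$ and $q\in U_{I'}$, the $j$-th inner sum in $\sigma_J$ equals $\re(f_I-f_{I'})$. Its modulus is at most $|F(p)-F(q)|+e_I+e_{I'}$. For fixed $J$, each dyadic interval containing $J$ occurs at most twice. Hence
\[
N\log\log N\le3\sum_{\rm block}|b|^2|F[p,q]|^2+6\sum_I|I|e_I^2.
\]
By Lemma~\ref{lem:square}, for large $N$,
\begin{equation}\label{eq:blocklower}
\sum_{\rm block}|b|^2|F[p,q]|^2\ge\tfrac14(\log\log N)\|F\|^2.
\end{equation}

3. We check that the block satisfies \eqref{R} with an absolute constant. For $s\in\CC_+$ and fixed $J$, the segments $[p,q]$ do not overlap, so
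\[
\sum_j\Big|\frac1{s+p}-\frac1{s+q}\Big|\le\int_{2^{-N}}^\infty\frac{dx}{|s+x+i\omega_J|^2}\lesssim\frac1{|s+2^{-N}+i\omega_J|}\lesssim\inf_{\omega\in J}\frac1{|s+i\omega|}.
\]
Squaring, multiplying by $2^{-N}$ and summing over $J$ gives
\begin{equation}\label{eq:blockupper}
\sum_{\rm block}\frac{|b|^2}{|s+p|^2|s+q|^2}\lesssim\int_\RR\frac{d\omega}{|s+i\omega|^2}=\frac\pi{\re s}.
\end{equation}
Taking $s=1$ shows that $\sum_{\rm block}|b|^2\lesssim1$. Now $w\asymp1$, and Lemma~\ref{lem:corner} gives $|\Delta(s)|\asymp|s+p||s+q|$ for $|s|\le4$ and $|\Delta(s)|\asymp|s|$ for $|s|>4$. The sum in \eqref{R} is therefore $\lesssim1$ in both ranges.

4. Since $\ell=0$ and $\phi$ is non-increasing, there are $N_j\to\infty$, all large enough for step 2, with $\phi(2^{-N_j})\le4^{-j}\log\log N_j$. Take the direct sum of the blocks for $N_1,N_2,\dots$, and multiply $|b|^2$ in the $j$-th block by $2^j/\log\log N_j$.

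In that block $1-a\ge2^{-N_j}$ by step 1, so its contribution to $({\rm R}_\phi)$ is $\lesssim2^{-j}$. The same bound holds for its contribution to $\sum_k|b_k|^2$. Thus $({\rm R}_\phi)$ holds and $B$ is bounded. By \eqref{eq:blocklower}, the constant in \eqref{eq:twopoint} would have to be at least $2^j/4$ for every $j$. So (C3) fails, and $\calB$ is not admissible by Theorem~\ref{thm:main}.
\end{proof}

By Corollary~\ref{cor:bounded}, the semigroup in this example is necessarily unbounded.

\section{Examples}\label{sec:examples}

\subsection{The heat equation with a bounded delay term}

Let $\lambda_k=-k^2$, $k\ge1$, let $(\gamma_k)$ be bounded, and let all pairs be stable. Every $\zeta\in Z_k$ satisfies $|\zeta+k^2|\le e|\gamma_k|$, so $Z_k$ is empty for large $k$. By Theorem~\ref{thm:main}, $\calB$ is infinite-time admissible if and only if
\[
\sum_{k\le n}|b_k|^2=O(n^2).
\]
Here $J_k\asymp k^{-2}$ for large $k$. Thus $b_k=\sqrt k$ is admissible although \eqref{eq:KPZ} fails.

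\subsection{Systems damped only through the delay}

Let $\lambda_k=i\beta_k$ and $\gamma_k=-c_ke^{i\beta_k}$ with $0<c_k\le1/10$. Then $\Delta_k(s+i\beta_k)=s+c_ke^{-s}$. Any zero of this function with $\re s\ge-1$ lies in the unit disc. By Rouch\'e's theorem there is exactly one, and it is real, negative and of modulus $\asymp c_k$. So the pairs are stable, and $\calB$ is infinite-time admissible if and only if $\sum_k|b_k|^2\delta_{c_k-i\beta_k}$ is a Carleson measure.

For $\beta_k=k$ the criterion reads $\sup_k|b_k|^2/c_k<\infty$. For $\beta_k=0$, which is a directly delayed system as in \cite{PZ}, it reads $\sum_{c_k\le h}|b_k|^2\le Ch$ for all $h>0$. Lemma~\ref{lem:size} gives $J_k\asymp1/c_k$, so in both cases \eqref{eq:KPZ} requires $\sum_k|b_k|^2/c_k<\infty$.

\subsection{Delay in the highest derivative}

The equation $\partial_tz(t)=\partial_x^2z(t)+\partial_x^2z(t-1)$ on $(0,\pi)$ with Dirichlet conditions has $\lambda_k=\gamma_k=-k^2$, so $A_1$ is unbounded. The pairs are stable, because $|s+k^2|>k^2|e^{-s}|$ for $\re s\ge0$, $s\ne0$, and $\Delta_k(0)\ne0$. We claim that
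\[
\calB\text{ is infinite-time admissible on }\calX\iff b_k=O(1/k).
\]
Let $\zeta\in Z_k$ and $x=-\re\zeta$. From $|\zeta|=k^2|1+e^{-\zeta}|$ we get $|\zeta|\ge1$. From $e^{2x}=|1+\zeta/k^2|^2$ we get
\begin{equation}\label{eq:heatroots}
|\zeta|^2k^{-4}=e^{2x}-1+2xk^{-2}\asymp x.
\end{equation}
Since $\Delta_k(s)/k^2\to1+e^{-s}$, there are zeros $\zeta_k\to i\pi$. Condition (C1) and \eqref{eq:heatroots} force $|b_k|^2/w_k\le Ck^{-4}$, which proves necessity.

Conversely, let $|b_k|\le1/k$. Then (C2) holds, and the first part of $\mu$ is a Carleson measure because it is finite and carried by $\re z>1$. In the second part each zero of $\Delta_k$ has mass at most $k^{-4}$, so Lemma~\ref{lem:size}(ii) settles the boxes with $h\ge1/10$.

For a smaller box $Q$, let $P$ be the set of those $k$ for which $\Delta_k$ has a zero in $-Q$, and assume $P\ne\emptyset$. For $k\in P$ we have $k^{-4}\lesssim h$ by \eqref{eq:heatroots}. Also $k^{-2}=-(1+e^{-\zeta})/\zeta$ at the zero, and the right side has derivative $O(1)$ on $-Q$, where $|\zeta|\ge1/2$. So the numbers $k^{-2}$, $k\in P$, lie in an interval of length $O(h)$. Using $k^{-4}\lesssim k^{-2}-(k+1)^{-2}$, and treating the largest element of $P$ separately if there is one, we obtain $\sum_{k\in P}k^{-4}\lesssim h$. By Lemma~\ref{lem:size}(ii) this gives (C1), and Theorem~\ref{thm:main}(ii) proves the claim.

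\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:square}}

The $|I|/16$-neighbourhoods of the sets $\widetilde U_I$ have bounded overlap. The mean value inequality and the Littlewood--Paley identity give
\begin{equation}\label{eq:LP}
\sum_I|I|\alpha_I^2\lesssim\int_0^\infty\int_\RR x|F'(x+i\omega)|^2\,d\omega\,dx\lesssim\|F\|^2.
\end{equation}
Let $I=[\omega_-,\omega_+)$ and $h=|I|$. Apply Cauchy's theorem to $F-F(h+i\omega_-)$ on the rectangle $[x_0,h]\times[\omega_-,\omega_+]$ and let $x_0\downarrow0$. On the right side of the rectangle the integrand has modulus at most $\alpha_I$. At $x+i\omega_\pm$ its modulus is at most $\alpha_I+\int_x^h|F'(r+i\omega_\pm)|\,dr$. Hence
\[
|f_I-F(h+i\omega_-)|\lesssim\alpha_I+\frac1h\sum_\pm\int_0^hr|F'(r+i\omega_\pm)|\,dr.
\]
Let $I_j^\pm$ be the dyadic subinterval of $I$ of length $2^{-j}h$ with endpoint $\omega_\pm$. Splitting the last integral dyadically, and using $|F-F(h+i\omega_-)|\lesssim\alpha_I$ on $U_I$, we obtain
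\[
e_I\lesssim\sum_{j\ge0}2^{-j}\big(\alpha_{I_j^-}+\alpha_{I_j^+}\big).
\]
For fixed $j$ and fixed sign, the map $I\mapsto I_j^\pm$ is injective and $|I|=2^j|I_j^\pm|$. Minkowski's inequality gives
\[
\Big(\sum_I|I|e_I^2\Big)^{1/2}\lesssim\sum_{j\ge0}2^{-j/2}\Big(\sum_I|I|\alpha_I^2\Big)^{1/2},
\]
and \eqref{eq:LP} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:variation}}

The division into good and bad intervals below is in the spirit of \cite{Taylor} and \cite{LL}.

1. We may assume that $M$ is real and $M_0=0$. The Skorokhod embedding for martingales \cite[Appendix I]{HH} provides a Brownian motion $W$ with respect to some filtration, and stopping times $0=T_0\le\dots\le T_N=T$, such that $(W_{T_n})_{n\le N}$ has the law of $(M_n)_{n\le N}$ and $\EE T=\EE M_N^2$. We take $M_n=W_{T_n}$.

Let $\mathcal D$ be the family of intervals $J=[m2^j,(m+1)2^j]$ with $j\in\ZZ$ and integer $m=m_J\ge1$. Put
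\[
\xi_J=|J|^{-1}\sup_{s,t\in J}|W_t-W_s|^2,
\]
and call $J$ \emph{bad} if $\xi_J>32L(m_J)$ and \emph{good} otherwise. Define
\[
\Sigma[s,t]=\sum_{J\subset[s,t],\ J\text{ bad}}|J|\xi_J^2.
\]
Since $\mathbb P(\xi_J>x)\le2e^{-x/8}$, we have $\EE\,\xi_J^2\mathbf 1_{\{\xi_J>x\}}\lesssim e^{-x/16}$. Moreover $\xi_J$ is independent of the event $\{T>m2^j\}$. Therefore
\begin{equation}\label{eq:bad}
\EE\,\Sigma[0,T]\lesssim\sum_{m\ge1}\frac1{\log^2(m+e^e)}\sum_{j\in\ZZ}2^j\,\mathbb P(T>m2^j)\le\sum_{m\ge1}\frac{2\,\EE T}{m\log^2(m+e^e)}\lesssim\EE T.
\end{equation}

2. Let $0\le s<t\le T$ and $h=t-s$. The maximal members of $\mathcal D$ contained in $[s,t]$ form a locally finite cover of $(s,t)$, and there are at most two of each length. By continuity,
\[
|W_t-W_s|\le\sum_J(|J|\xi_J)^{1/2},
\]
where the sum is over these maximal intervals.

We have $m_J\le T/|J|$, and $L(rx)\le r^{1/2}L(x)$ for $r\ge1$. So the good intervals contribute $\lesssim(hL(T/h))^{1/2}$. By H\"older's inequality, the bad ones contribute at most
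\[
\Sigma[s,t]^{1/4}\Big(\sum_J|J|^{1/3}\Big)^{3/4}\lesssim\big(h\,\Sigma[s,t]\big)^{1/4}.
\]
As $L\ge1$, it follows that
\begin{equation}\label{eq:increment}
|W_t-W_s|^2\lesssim hL(T/h)+\Sigma[s,t].
\end{equation}

3. Take a chain $n_0<\dots<n_r\le N$ and put $h_j=T_{n_j}-T_{n_{j-1}}$, ignoring the terms with $h_j=0$. If $h_j\ge T(1+n_{j-1})^{-4}$, then $L(T/h_j)\lesssim L(n_{j-1})$. Otherwise
\[
h_jL(T/h_j)\lesssim(h_jT)^{1/2}\le T(1+n_{j-1})^{-2}.
\]
The time intervals $[T_{n_{j-1}},T_{n_j}]$ do not overlap and the integers $n_{j-1}$ are distinct. Summing \eqref{eq:increment} gives $V_N\lesssim T+\Sigma[0,T]$, and \eqref{eq:bad} completes the proof.\qed

\end{document}
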